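# Minimax rates for partial functional linear regression with an unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well the scalar coefficients of a partial functional linear model can be estimated when the law of the covariates is unknown. The curves are fully observed in a separable Banach space, the slope lies in a known symmetric convex set, and the errors are Gaussian. For a bounded slope set, and assuming only a moment bound and a nondegenerate residual of the scalar covariates after linear projection on the curve, the minimax risk is $\min\{1,(1+T_n)/\sqrt n\}$ up to a factor of order $\log^{3/2}n$. Here $T_n$ is a type 2 constant computed with $n$ vectors. For slopes in the dual unit ball of an infinite-dimensional space, the rate exponent is $1-1/p$, where $p$ is the supremum of the Rademacher types of the space. This exponent persists when the scalar covariate is binary, with overlap and a linear regression on the curve, even if the design density is known up to a factor arbitrarily close to one. In that binary model, with integrable covariates on $[0,1]^D$ and two Hölder slopes of total smoothness $\bar\alpha<D/2$, the exponent is $\bar\alpha/D$, whereas $2\bar\alpha/(D+2\bar\alpha)$ is attainable if the law of the curve is known exactly. For bounded designs and sufficiently sparse coefficients, we also bound the smallest coefficient that variable selection can detect.

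**Keywords** Partial functional linear regression · Minimax rate · Rademacher type · Unknown design · Variable selection

## 1 Introduction

Regression of a scalar response on a random curve is a basic tool of functional data analysis, and the estimation of its slope function is well understood (Cai and Hall 2006; Hall and Horowitz 2007). Often, however, the curve $X$ is only a control variable, and interest lies in the effect of a vector $Z\in\mathbb R^d$. This leads to the model
$$Y=\langle\gamma,X\rangle+Z^T\beta+\varepsilon .\tag{1.1}$$

Shin (2009) and Shin and Lee (2012) studied (1.1) when $E(Z|X)$ is linear in $X$. Tang and Jin (2019) removed that restriction. They split $Z$ into a linear functional of $X$ and a residual $H$, and derived root-$n$ normality from the invertibility of $E(HH^T)$, together with conditions on the eigenvalues and on the decay of the slope coefficients. They also treated variable selection, which Kong et al. (2016) and Lv et al. (2021) study in high dimensions. These results give sufficient conditions for square integrable curves. We ask for the best possible rate when essentially only the residual condition of Tang and Jin is kept, for arbitrary spaces of curves and convex sets of slopes.

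Two theories suggest different answers. For a fixed design, estimators linear in the responses are nearly minimax (Donoho 1994; Armstrong et al. 2020). For a random design with known law, their bias can be estimated by U-statistics, which can improve the rate by a power of $n$ (Robins et al. 2008, 2009). The question is whether this gain survives when the law is unknown. We show that in the worst case it does not.

1. For every space of curves and every bounded symmetric convex slope set, a linear estimator is minimax up to a factor of order $\log^{3/2}n$, under the residual condition and a moment bound. The rate is given by a type 2 constant (Theorem 2.1).
2. The obstruction remains, up to arbitrarily small powers of $n$, when $Z$ is binary with overlap, $E(Z|X)$ is linear, and the design is almost known (Theorem 2.2). In this model we obtain exact rate exponents and exact root-$n$ boundaries for $L_p$ curves, for Hölder slopes, and for polynomially decaying coefficients (Sect. 4).

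The lower bounds are the main contribution. The upper bounds use known constructions. Our first estimator is the minimax linear estimator of Donoho (1994) and Armstrong et al. (2020), and Hirshberg and Wager (2021) proved efficiency of related weights under Donsker conditions. The other two follow Donald and Newey (1994) and Robins et al. (2008). The link between shattering by linear functionals and type was studied by Mendelson and Schechtman (2004).

Several earlier lower bounds are close in spirit. Verzelen and Gassiat (2018) showed that an unknown covariance can prevent consistent estimation of the explained variance in dense Gaussian regression; see also Kong and Valiant (2018). Gu et al. (2026) and Hu and Simchi-Levi (2026) find sharp rates for the partial linear model in the worst case over nuisance classes with given error budgets, whereas our bounds apply to each given slope set. Our first lower bound uses the moment matching of Lepski et al. (1999) and Wu and Yang (2019), which Zeng et al. (2024) applied to treatment effects with discrete covariates. Our second obtains its priors by duality, an approach developed for functional estimation by Polyanskiy and Wu (2019). Its new ingredient is a dimension-free inequality that bounds the sensitivity of a statistic to $\beta$ by its oscillation over the nuisance parameters.

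Section 2 gives the estimators and the main results, Sect. 3 treats variable selection, and Sect. 4 works out examples. Proofs are in the Appendix.

## 2 Estimation method and asymptotic results

Let $X$ take values in a separable real Banach space $\mathbb B$. Let $\gamma$ belong to a known symmetric convex set $\Gamma\subset\mathbb B^*$, and put $\|x\|_\Gamma=\sup_{\gamma\in\Gamma}\langle\gamma,x\rangle$. The error is $N(0,1)$ and independent of $(X,Z)$, and $\beta$ is unrestricted. We observe $n$ independent copies of $(X,Z,Y)$. Write $P_n$ for the sample average, $\|w\|_n^2=P_nw^2$, and $|\cdot|$ for the Euclidean norm. The *risk* of an estimator is $E\min(|\hat\beta-\beta|,1)$.

Let $H$ be the residual of $Z$ after coordinatewise $L_2$ projection on the closed linear span of $\{\langle\gamma,X\rangle:\gamma\in\Gamma\}$, and let $\Omega=E(HH^T)$. We consider two classes of designs.

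**Assumption 1** $E\|X\|^2$ and $E|Z|^2$ are finite, $\Omega\succeq\kappa^{-1}I$, and $E\{|H|^2(1+\|X\|^2+|Z|^2)\}\le\kappa$, for a fixed $\kappa\ge d(d+2)$.

**Assumption 2** $d=1$, $\|X\|\le1$, $Z\in\{-1,1\}$, and $E(Z|X)=\langle g,X\rangle\in[-1/2,1/2]$ for some $g$ in a known symmetric convex set $\Gamma'\subset\mathbb B^*$.

Denote the corresponding minimax risks by $\mathcal R_n$ and $\mathcal R_n(\Gamma')$. Assumption 1 allows $Z$ to be a deterministic nonlinear function of $X$. Assumption 2 is the linear setting of Shin (2009) for a binary covariate, and it implies Assumption 1 because $3/4\le\Omega\le1$. Taking $\Gamma'=\mathbb B^*$ leaves $g$ without a norm bound.

With independent random signs $\sigma_i$, define the type 2 constant
$$T_n=\sup\Big\{E\Big\|\sum_{i=1}^n\sigma_ix_i\Big\|_\Gamma:\ \sum_{i=1}^n\|x_i\|^2\le1\Big\}.$$
Curves $x_1,\dots,x_k$ in the unit ball of $\mathbb B$ are *$t$-shattered* by $\Gamma$ if every vector in $[-t,t]^k$ equals $(\langle\gamma,x_i\rangle)_{i\le k}$ for some $\gamma\in\Gamma$. Let $s_k$ be the supremum of the $t\ge0$ for which such curves exist. This sequence is nonincreasing. Put $S_n=\max_{k\le n}\sqrt k\,s_k$.

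For $l=1,\dots,d$, let $\hat w_l\in\mathbb R^n$ solve
$$\min_w\ \|w\|_n^2+n\|P_nwX\|_\Gamma^2\quad\text{subject to}\quad P_nwZ=e_l,\tag{2.1}$$
where $e_l$ is the $l$th unit vector. Set $\hat\beta_l=P_n\hat w_lY$, or $\hat\beta_l=0$ if (2.1) is infeasible.

**Theorem 2.1** *Let $\Gamma$ be bounded and $n\ge200$. There are $c,C>0$, depending only on $d$ and $\kappa$, such that under Assumption 1 the risk of $\hat\beta$ is at most $C(1+T_n)/\sqrt n$, and*
$$\mathcal R_n\ge c\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac{S_n}{\sqrt{\log n}}\Big)\Big\}.\tag{2.2}$$
*Moreover, $S_n\le T_n\le CS_n\log n$. Hence $\mathcal R_n$ equals $\min\{1,(1+T_n)/\sqrt n\}$ up to a factor of order $\log^{3/2}n$.*

The constants do not depend on $\mathbb B$ or $\Gamma$, so both may change with $n$. The proof of (2.2) uses a covariate $Z$ that is determined by $X$. The next theorem shows that the obstruction does not depend on this feature.

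**Theorem 2.2** *Let $0<\zeta<1$, $0<\eta\le1$ and $N=\lceil n^{1+\zeta}\rceil$. Suppose that $x_1,\dots,x_N$ are $t$-shattered by $\Gamma$ and $t'$-shattered by $\Gamma'$, where $0<t\le n^{-\zeta}$ and $0<t'\le1/2$. There are $c>0$ and $n_0$, depending only on $\zeta$ and $\eta$, such that for $n\ge n_0$, under Assumption 2, every test of $\beta=0$ against $\beta=ctt'$ has worst-case error probability at least $1/4$. In particular,*
$$\mathcal R_n(\Gamma')\ge ctt'/8 .$$
*This remains true if $X$ is required to have a density between $(1+\eta)^{-1}$ and $1+\eta$ with respect to a certain known law $P_0$. The law $P_0$ is carried by the convex hull of the $x_i$, and $E_0\langle h,X\rangle^2\le2N^{-1}\sum_i\langle h,x_i\rangle^2$ for all $h\in\mathbb B^*$.*

For the corresponding upper bounds, write $F=\langle\gamma,X\rangle$ and $G=\langle g,X\rangle$. We use the same letters for their vectors of sample values.

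**Theorem 2.3** *Let Assumption 2 hold and $n\ge2$. Below, $C$ is an absolute constant.*

*(1) Let $\Pi$ be an orthogonal projection of $\mathbb R^n$ that depends only on $X_1,\dots,X_n$ and has rank at least $n/2$. If $E\|\Pi F\|_n^2\le\rho^2$ and $E\|\Pi G\|_n^2\le\rho'^2$, then $Z^T\Pi Y/Z^T\Pi Z$ has risk at most $C\{\rho\rho'+(1+\rho)/\sqrt n\}$.*

*(2) Suppose that the law $P$ of $X$ is known and $|F|\le1$. If a known $N$-dimensional subspace of $L_2(P)$ is within distance $\rho$ of $F$ and $\rho'$ of $G$, then a second-order U-statistic estimator has risk at most $C(\rho\rho'+n^{-1/2}+\sqrt N/n)$.*

Recall that $\mathbb B$ has type $p\in[1,2]$ if $E\|\sum\sigma_ix_i\|\le C(\sum\|x_i\|^p)^{1/p}$ for all finite families. Let $p(\mathbb B)$ be the supremum of such $p$.

**Corollary 2.1** *If $\Gamma$ is bounded and $s_k=k^{-e+o(1)}$, then both $\mathcal R_n$ and $\mathcal R_n(\mathbb B^*)$ are $n^{-\min(e,1/2)+o(1)}$. If $\mathbb B$ is infinite-dimensional and $\Gamma$ is the unit ball of $\mathbb B^*$, this holds with $e=1-1/p(\mathbb B)$.*

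**Remark 2.1** In $L_2$ we have $T_n\le\sup_\Gamma\|\gamma\|$, so bounded slope sets give the root-$n$ rate without any eigenvalue condition. The lower bounds also hold for centred curves, as is seen by multiplying each $(X,Z,Y)$ by an independent random sign.

**Remark 2.2** We do not determine the exact logarithmic factor in Theorem 2.1, and Theorem 2.2 identifies rates only up to $n^{o(1)}$. The least favourable designs are discrete. We make no claim for the smaller classes of Gaussian curves or of curves whose scores have bounded kurtosis.

## 3 Variable selection for the partial functional linear model

Now $d$ may exceed $n$. Let $\mathcal S=\{l:\beta_l\ne0\}$.

**Assumption 3** $\Gamma$ lies in the unit ball of $\mathbb B^*$, $\|X\|\le1$, and $|Z_l|\le1$ for all $l$. The matrix $\Omega$ is invertible, and each coordinate of $V=\Omega^{-1}H$ is bounded by a known constant $\kappa\ge2$.

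Put $\mu=4\kappa\{\log(2dn)/n\}^{1/2}$ and $r=\mu+2\kappa T_n/\sqrt n$. Using the design only, choose for each $l$ weights $w_l$ with
$$\|w_l\|_n\le\kappa,\qquad\|P_nw_lZ-e_l\|_\infty\le\mu,\qquad\|P_nw_lX\|_\Gamma\le r.\tag{3.1}$$
Let $\tilde\beta$ minimize $\|b\|_1$ subject to $\max_l|P_nw_l(Y-Z^Tb)|\le2r$, and let $\hat{\mathcal S}=\{l:|\tilde\beta_l|>8r\}$. This combines the constraints of Javanmard and Montanari (2014) with the selector of Candès and Tao (2007).

**Theorem 3.1** *Let Assumption 3 hold.*

*(1) If $|\mathcal S|\le1/(4\mu)$, then with probability at least $1-1/n$ both programs are feasible and $\|\tilde\beta-\beta\|_\infty\le8r$. On this event $\hat{\mathcal S}=\mathcal S$, provided that $\min_{l\in\mathcal S}|\beta_l|>16r$.*

*(2) Let $0<\zeta<1$, $N=\lceil n^{1+\zeta}\rceil$ and $s_N>0$. For $n\ge n_0(\zeta)$, every selector errs with probability at least $1/4$ in some model that has at most one nonzero coefficient, of size $c_\zeta\min(s_N,n^{-\zeta})$.*Thus, if $s_k=k^{-e+o(1)}$ with $e<1/2$, $\log d=n^{o(1)}$ and $|\mathcal S|\le1/(4\mu)$, the smallest uniformly detectable coefficient has size $n^{-e+o(1)}$. This is polynomially larger than in a linear model without the curve.

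## 4 Examples

We say that the *exponent* is $e$ if the minimax risk is $n^{-e+o(1)}$. In each example the lower bound follows from Theorem 2.2 by letting $\zeta\to0$, together with the parametric bound $c/\sqrt n$.

**Example 4.1 (Polynomially decaying coefficients)** Let $\mathbb B=L_2$ with a fixed orthonormal basis $(\phi_j)$. Take
$$\Gamma=\{\gamma\in L_2:|\gamma_j|\le j^{-\delta}\},\qquad\Gamma'=\{g\in L_2:|g_j|\le j^{-\delta'}\},$$
with $\delta,\delta'\ge0$. These sets may be unbounded. In addition to Assumption 2, require $E\langle h,X\rangle^2\le\sum_jj^{-\tau}h_j^2$ for all $h$, where $\tau>1$. Then the exponent is
$$\min(1/2,\ \tau+\delta+\delta'-1),$$
and the root-$n$ rate is attainable exactly when $\tau+\delta+\delta'\ge3/2$. For comparison, Tang and Jin (2019) assume $\delta=\delta'>3/2$, in the eigenbasis of $X$.

For the upper bound, let $\Pi$ project off the first $\lfloor n/2\rfloor$ scores. Then $\rho^2\le Cn^{1-\tau-2\delta}$, and similarly for $\rho'$. For the lower bound, take $x_i=c_0N^{(1-\tau)/2}\phi_{N+i}$ with $c_0^2=2^{-\tau-2}$. These curves are shattered at scales of order $N^{(1-\tau)/2-\delta}$ and $N^{(1-\tau)/2-\delta'}$. The last assertion of Theorem 2.2 gives the required covariance bound.

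**Example 4.2 ($L_p$ curves)** Let $\mathbb B=L_p[0,1]$ with $1\le p\le2$, and let $\Gamma$ be the dual unit ball. By Corollary 2.1, the exponent is $1-1/p$ under Assumption 1, and also under Assumption 2 with $\Gamma'=\mathbb B^*$. If $\Gamma'=\Gamma$, the exponent is $\min(1/2,\,2-2/p)$, and the root-$n$ rate is attainable exactly when $p\ge4/3$.

For the lower bound, $N$ unit vectors with disjoint supports are $N^{1/p-1}$-shattered. For the upper bound we use a standard change of density. Put $\phi=(\sum_iX_i^2)^{1/2}$, so that $\|\phi\|_p^p\le n$. Write
$$\langle\gamma,X_i\rangle=\langle\gamma\phi^{1-p/2},X_i\phi^{p/2-1}\rangle .$$
Hölder's inequality gives $\|\gamma\phi^{1-p/2}\|_2^2\le\|\phi\|_p^{2-p}$. The Gram matrix of the curves $X_i\phi^{p/2-1}$ has trace $\|\phi\|_p^p$. Let $\Pi$ project off its $\lfloor n/2\rfloor$ leading eigenvectors. Then $|\Pi F|^2\le2\|\phi\|_p^2/n$, so Theorem 2.3(1) applies with $\rho=\rho'=\sqrt2\,n^{1/p-1}$. The estimator is that of Tang and Jin, applied to reweighted curves with $\lfloor n/2\rfloor$ components.

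**Example 4.3 (Images and densities)** Let $\mathbb B=L_1([0,1]^D)$. Let $\Gamma$ and $\Gamma'$ be the unit Hölder balls of orders $\alpha,\alpha'>0$, and put $\bar\alpha=\alpha+\alpha'$. Under Assumption 2 the exponent is $\min(1/2,\bar\alpha/D)$, and the root-$n$ rate is attainable exactly when $\bar\alpha\ge D/2$.

For the lower bound, take $N$ disjoint cubes with sides of order $N^{-1/D}$, and let $x_i$ be the uniform density on the central part of the $i$th cube. Smooth bumps shatter these curves at scales of order $N^{-\alpha/D}$ and $N^{-\alpha'/D}$. For the upper bound, a space of piecewise polynomials of dimension at most $N$ approximates both balls uniformly at these same orders. Apply Theorem 2.3(1) with $N=\lfloor n/2\rfloor$.

If $\bar\alpha<D/2$ and the law of $X$ is known, Theorem 2.3(2) with $N\asymp n^{2D/(D+2\bar\alpha)}$ gives the faster rate $n^{-2\bar\alpha/(D+2\bar\alpha)}$. By Theorem 2.2, the whole polynomial gain is lost if the density of $X$ is known only up to a factor $1+\eta$, for any fixed $\eta>0$.

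## 5 Appendix: Proofs

Constants $c$ and $C$ may change from line to line, and TV denotes total variation distance.

Both lower bounds use Poisson sampling. A Poisson process whose intensity has total mass at least $2n$ contains fewer than $n$ points with probability at most $2/n$, by Chebyshev's inequality. Otherwise, $n$ of its points taken in random order form an independent sample from the normalized intensity. Any procedure based on $n$ observations therefore defines a procedure based on the process, with an extra failure probability of at most $2/n$.

**Lemma A.1** *For bounded $\Gamma$ and $n\ge2$, $S_n\le T_n\le CS_n\log n$.*

*Proof* If $x_1,\dots,x_k$ are $t$-shattered, then $\|\sum\sigma_ix_i\|_\Gamma\ge kt$ for all signs. This gives the first inequality.

For the second, let $\sum\|x_i\|^2=n$. The Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. Replace each nonzero $x_i$ by $m_i=\lceil\|x_i\|^2\rceil$ copies of $x_i/\sqrt{m_i}$. The Gaussian sum keeps its law and now involves at most $2n$ curves in the unit ball.

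Regard $\Gamma$ as a class of functions on the index set of these curves. Let $v(t)$ be the largest size of a subset on which, for some levels $h_i$, the class realizes every pattern of inequalities $\le h_i$ or $\ge h_i+t$. Let $D(t)$ be the supremum, over probability measures, of its $L_2$ packing entropy at scale $t$. Theorem 1.2 of Rudelson and Vershynin (2006) states that
$$\int_0^\infty\sqrt{D(t)}\,dt\le C\int_0^\infty\sqrt{v(t)}\,dt .$$

Suppose that a subset realizes all patterns. Half the difference of the slopes realizing two opposite patterns belongs to $\Gamma$, and its values have the prescribed signs and modulus at least $t/2$. Taking convex combinations one coordinate at a time shows that the subset is $t/2$-shattered. Hence $v(t)\le\min(2n,4S_{2n}^2/t^2)$, and $v(t)=0$ for $t>2S_{2n}$. Dudley's inequality now bounds the Gaussian average by $C\sqrt n\,S_{2n}\log n$. Finally, $S_{2n}\le\sqrt2S_n$. □

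**Lemma A.2** *For every integer $K\ge2$ there is a random pair $(q,\omega)\in[1,3K^2]\times\{-1,1\}$ with $Eq\le2K$, $E\omega\ge1/9$, and $E(\omega q^l)=0$ for $1\le l\le K$.*

*Proof* For $0\le j\le K$ put $q_j=1+K^2\{1-\cos(j\pi/K)\}$, so that $q_0=1$ and $q_j\ge1+2j^2$. Let $c_0=c_K=1/2$ and $c_j=1$ otherwise. The sum $\Sigma=\sum_jc_j/q_j$ lies in $[1/2,3/2]$. Give $(q_j,(-1)^j)$ probability $c_j/(q_j\Sigma)$.

Then $Eq=K/\Sigma\le2K$. Since the terms $c_j/q_j$ decrease for $j\ge1$, we have $\Sigma\,E\omega\ge1/2-1/q_1\ge1/6$. Lastly, $\sum_j(-1)^jc_j\cos(mj\pi/K)=0$ for $0\le m<K$, and $q_j^{l-1}$ is a linear combination of these cosines. □

**Proof of Theorem 2.1.** *Upper bound.* Given the design, the mean squared error of $\hat\beta_l$ is at most $1/n$ times the minimum in (2.1).

Let $M=P_nHZ^T$. Then $EM=\Omega$, and Assumption 1 gives $E\|M-\Omega\|^2\le\kappa/n$. Thus $\|M^{-1}\|\le2\kappa$ outside an event of probability $C/n$. The weights $w_i=e_l^TM^{-1}H_i$ are then feasible, so the conditional root mean squared error is at most
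$$2\kappa\Big\{(P_n|H|^2/n)^{1/2}+\sum_{m=1}^d\|P_nH_mX\|_\Gamma\Big\},$$
where $H_m$ now denotes the $m$th coordinate of $H$. Since $\|E(H_mX)\|_\Gamma=0$, symmetrization gives
$$E\|P_nH_mX\|_\Gamma\le2T_n\{E(H_m^2\|X\|^2)/n\}^{1/2}.\tag{A.1}$$
This proves the upper bound.

*Lower bound.* The bound $c/\sqrt n$ follows by taking $X=0$, letting $Z$ consist of independent signs, and comparing $\beta=0$ with $\beta=e_1/\sqrt n$. For the other term we construct designs with $d=1$. For larger $d$, append independent signs with zero coefficients; this preserves Assumption 1 because $\kappa\ge d(d+2)$.

Let $x_1,\dots,x_k$ be $t$-shattered, with $k\le n/100$ and $t>0$. Put
$$K=\lceil2\log n\rceil,\qquad\lambda=\frac1{60K},\qquad\alpha=\Big(\frac{k\lambda}{3n}\Big)^{1/2},\qquad x_0=\frac\alpha k\sum_{a=1}^kx_a .$$
Decrease $t$ if necessary so that $b=\alpha t\le1/2$. Draw independent pairs $(q_a,\omega_a)$ from Lemma A.2. Under hypothesis $h\in\{-1,1\}$, choose $\gamma\in\Gamma$ with $\langle\gamma,x_a\rangle=ht\omega_a$, and set $\beta=-hb\,k^{-1}\sum_a\omega_a$. Observe $(X,Z)=(x_0,1)$ with Poisson intensity $2n$, and $(x_a,0)$ with intensity $\lambda q_a$.

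We first check Assumption 1 on the event $\lambda\sum q_a\le n$, whose complement has probability at most $1/3000$ by Markov's inequality. On this event the normalized probabilities satisfy $p_0\ge2/3$ and $p_a\ge\lambda/(3n)$. The variables $\langle\gamma,X\rangle$ span a hyperplane in the space of functions of $X$. Its orthogonal complement is spanned by the function $W$ with
$$W(x_0)=1/p_0,\qquad W(x_a)=-\alpha/(kp_a).$$
Since $E(WZ)=1$, we get $H=W/EW^2$ and $\Omega=1/EW^2$. Also $1\le EW^2\le3/2+3n\alpha^2/(k\lambda)=5/2$. Hence Assumption 1 holds.

Next we compare the two mixtures. Responses at $x_0$ have mean zero under both hypotheses, and the data at different atoms are independent. Let $\pi_m(q)=e^{-\lambda q}(\lambda q)^m/m!$. On the event that an atom $x_a$ has $m$ observations, the two laws differ by
$$E\{\omega\pi_m(q)\}\,\{N(t,1)^{\otimes m}-N(-t,1)^{\otimes m}\},$$
which vanishes for $m=0$. Expand the exponential in $\pi_m$. By Lemma A.2 all terms of degree $1,\dots,K$ in $q$ disappear. As $2\lambda q\le K/10$, the TV distance at this atom is at most
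$$\sum_{m\ge1}|E\{\omega\pi_m(q)\}|\le\sum_{j>K}\frac{(K/10)^j}{j!}\le e^{-K}\le n^{-2}.$$
The TV distance between the full mixtures is therefore at most $1/n$.

Clip any estimator to $[-b,b]$. The prior means of $\beta$ differ by at least $2b/9$, and the means of the estimator differ by at most $2b/n$. So the two Bayes absolute errors sum to at least $2b/9-2b/n$. Each is at most the worst-case risk of the estimator plus $2b(1/3000+2/n)$. For $n\ge200$ this gives $\mathcal R_n\ge b/12$.

Let $t\uparrow s_k$ and maximize over $k$. Monotonicity of $s_k$ gives $\max_{k\le n/100}\sqrt k\,s_k\ge S_n/\sqrt{200}$, which proves (2.2). Lemma A.1 completes the proof. □

**Lemma A.3** *Let $\Psi$ be a polynomial of degree at most $3K$ on a finite-dimensional normed space, with oscillation at most $M$ on the ball of radius $\eta/2$ about $\theta_0$. At every point within distance 2 of $\theta_0$, each mixed derivative of order $1\le m\le K+2$, in directions of norm at most 2, is bounded by $C(K,\eta)M$. The constant does not depend on the space.*

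*Proof* Let $\theta$ be the point and $h_1,\dots,h_m$ the directions. The polynomial
$$y\mapsto\Psi\Big(\theta_0+y_0(\theta-\theta_0)+\sum_{i=1}^my_ih_i\Big)-\Psi(\theta_0)$$
has at most $K+3$ variables and is bounded by $M$ for $\|y\|_1\le\eta/4$. All norms on this finite-dimensional space of polynomials are equivalent. □

For Theorem 2.2 we divide the shattered curves into small groups, called cells, and first study one cell. Put
$$K=\lceil8/\zeta\rceil,\qquad k=\lceil n^{\zeta/2}\rceil,\qquad J=\lfloor N/(Kk)\rfloor,\qquad\lambda=2n/J .$$
From here to the end of that proof, constants depend only on $\zeta$ and $\eta$. For large $n$, $\lambda\le Cn^{-\zeta/2}$.

Let $A=\{1,\dots,k\}^K$. For a $K\times k$ matrix $u$ and $a\in A$, write $u[a]=K^{-1}\sum_lu_{l,a(l)}$. Let $\Theta$ consist of all $\theta=(q,u,v)$, where $q:A\to[1,1+\eta]$ and $u,v$ are such matrices with entries in $[-1,1]$. Let $Q_{\beta,\theta}$ be the law of the Poisson process on $A\times\{-1,1\}\times\mathbb R$ with intensity
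$$\nu(a,z,dy)=\lambda k^{-K}q(a)\,\frac{1+zt'v[a]}2\,\varphi(y-\beta z-tu[a])\,dy,$$
where $\varphi$ is the standard normal density.

**Lemma A.4** *There is $c>0$ such that, for large $n$ and $b=ctt'$, some finite mixture of the laws $Q_{0,\theta}$ is within TV distance $Cn^{-4}$ of some finite mixture of the laws $Q_{b,\theta}$.*

*Proof* The laws are dominated. By the Hahn–Banach theorem in $L_1$, it suffices to prove that every measurable function $f$ of the configuration with $|f|\le1$ satisfies
$$\inf_\theta Q_{b,\theta}f-\sup_\theta Q_{0,\theta}f\le Cn^{-4}.\tag{A.2}$$

*Step 1: reduction to a polynomial.* Expanding the factor $e^{-|\nu|}$ in the Poisson law gives
$$Q_{\beta,\theta}f=\sum_{j\ge0}\frac1{j!}\int\Delta_j\,d\nu^{\otimes j},\qquad\Delta_j(o_1,\dots,o_j)=\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}f(\{o_i:i\in I\}).$$
The kernel $\Delta_j$ is symmetric and bounded by $2^j$. We make three truncations.

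- Discard the terms with $j>K$. The error is $O(\lambda^{K+1})$.
- Call $l$ *private* for $i$ in $\mathbf a=(a_1,\dots,a_j)$ if $a_i(l)\ne a_{i'}(l)$ for all $i'\ne i$. Call $\mathbf a$ *good* if every $i$ has a private coordinate. The proportion of other tuples is at most $K(K/k)^K$. Discard them, with error $O(k^{-K})$.
- The function $\mathbf m\mapsto E\Delta_j((a_i,z_i,m_i+\varepsilon_i)_{i\le j})$ has derivatives of order $K+1$ bounded by $C$. Replace it by its Taylor polynomial $\tau_{\mathbf a,\mathbf z}$ of degree $K$ at zero. For $0\le\beta\le t$ the error is $O(t^{K+1})$.

Each error is $O(n^{-4})$, uniformly over $f$, $\theta\in\Theta$ and $0\le\beta\le t$. What remains is
$$\Psi(\beta,\theta)=f(\emptyset)+\sum_{j=1}^K\Lambda_j(q,\dots,q;\beta,u,v).$$
Here, with $u[\mathbf a]=(u[a_i])_{i\le j}$,
$$\Lambda_j(\psi_1,\dots,\psi_j;\beta,u,v)=\sum_{\mathbf a\text{ good}}\ \prod_{i=1}^j\psi_i(a_i)\ \pi_{\mathbf a}(\beta,u[\mathbf a],v[\mathbf a]),$$
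$$\pi_{\mathbf a}(\beta,\mathbf u,\mathbf v)=\frac{(\lambda k^{-K})^j}{j!}\sum_{\mathbf z\in\{-1,1\}^j}\ \prod_{i=1}^j\frac{1+z_it'\mathbf v_i}2\ \tau_{\mathbf a,\mathbf z}(\beta\mathbf z+t\mathbf u).$$

*Step 2: derivatives in the nuisance parameters.* Let $M(\beta)$ be the oscillation of $\Psi(\beta,\cdot)$ on $\Theta$. This polynomial has degree at most $3K$ in $\theta$. The form $\Lambda_j$ is symmetric in the $\psi_i$, so $j!\Lambda_j$ is the mixed derivative of $\Psi$ at $q=0$ in the directions $\psi_1,\dots,\psi_j$. Apply Lemma A.3 with the supremum norm and $\theta_0=(1+\eta/2,0,0)$. We obtain
$$|\partial_\xi\Lambda_j|+|\partial_\xi\partial_{\xi'}\Lambda_j|\le CM(\beta)\tag{A.3}$$
whenever $\|\psi_i\|_\infty\le2$ and the entries of $u,v,\xi,\xi'$ lie in $[-1,1]$. Here $\partial_\xi$ differentiates in $u$ and $\partial_{\xi'}$ in $v$, with the $\psi_i$ held fixed.

*Step 3: the derivative in $\beta$.* For $z=\pm1$ and real $y$,
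$$t'z(1+zt'y)=\{t'^2y+(1-t'^2y^2)\partial_y\}(1+zt'y).$$
Consequently
$$\partial_\beta\pi_{\mathbf a}=\frac1{tt'}\sum_{i=1}^j\{t'^2\mathbf v_i+(1-t'^2\mathbf v_i^2)\partial_{\mathbf v_i}\}\,\partial_{\mathbf u_i}\pi_{\mathbf a}.\tag{A.4}$$

Let $\mathbf a$ be good, and let $l(i,\mathbf a)$ be the first private coordinate of $i$. Suppose that $l(i,\mathbf a)=l$. Let $\xi,\xi'$ be independent matrices with independent random signs in row $l$ and zeros elsewhere. Since $l$ is private, $E(\xi_{l,a_i(l)}\xi[a_{i'}])=K^{-1}1\{i=i'\}$. The chain rule then gives
$$\partial_{\mathbf u_i}\pi_{\mathbf a}=K\,E\{\xi_{l,a_i(l)}\,\partial_\xi\pi_{\mathbf a}\},\qquad\partial_{\mathbf v_i}\partial_{\mathbf u_i}\pi_{\mathbf a}=K^2E\{\xi_{l,a_i(l)}\xi'_{l,a_i(l)}\,\partial_\xi\partial_{\xi'}\pi_{\mathbf a}\}.\tag{A.5}$$

It remains to handle the dependence of $l$ on $\mathbf a$. Put $\chi_l=\prod_{i'\ne i}(1-1\{a_i(l)=a_{i'}(l)\})$. Then
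$$1\{l(i,\mathbf a)=l\}=\chi_l\prod_{l'<l}(1-\chi_{l'}),$$
which is a signed sum of at most $C$ products of equality indicators. Each equality indicator can be written as $E(\sigma_{a_i(l')}\sigma_{a_{i'}(l')})$, using a fresh vector of independent signs. Hence $1\{l(i,\mathbf a)=l\}$ is a signed mixture, of total mass at most $C$, of products $\prod_{i'}\psi_{i'}(a_{i'})$ with $|\psi_{i'}|\le1$.

Insert this representation and (A.5) into (A.4), multiply by $\prod_{i'}q(a_{i'})$, and sum over good tuples. All remaining multipliers are bounded functions of a single label, and we absorb them into the $\psi_{i'}$. It follows that $tt'\partial_\beta\Psi$ is a signed mixture, of total mass at most $C$, of the quantities in (A.3). Therefore, for some $C_0\ge1$,
$$\sup_{\theta\in\Theta}|\partial_\beta\Psi(\beta,\theta)|\le\frac{C_0}{tt'}\,M(\beta).\tag{A.6}$$

*Step 4: conclusion.* Take $b=tt'/(4C_0)\le t$, and let $\bar M=\max_{0\le\beta\le b}M(\beta)$. By (A.6), $|\Psi(\beta,\theta)-\Psi(0,\theta)|\le\bar M/4$ on $[0,b]\times\Theta$. Hence $\bar M\le M(0)+\bar M/2$, that is, $\bar M\le2M(0)$. Thus
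$$\min_\theta\Psi(b,\theta)\le\min_\theta\Psi(0,\theta)+M(0)/2\le\max_\theta\Psi(0,\theta).$$
Together with Step 1, this proves (A.2). □

**Proof of Theorem 2.2.** Arrange $JKk$ of the shattered curves into $J$ arrays of size $K\times k$. In an array $(x_{l,m})$, associate with $a\in A$ the curve
$$x(a)=K^{-1}\sum_{l=1}^Kx_{l,a(l)} .$$
These curves lie in the unit ball. They are distinct, because shattered curves are linearly independent. Let $P_0$ be the uniform law on all $Jk^K$ of them. Jensen's inequality and $JKk\ge N/2$, valid for large $n$, give the stated second moment bound.

Under $\beta=0$ and under $\beta=b$, draw the $J$ cell parameters $(q,u,v)$ independently from the respective prior of Lemma A.4. Choose $\gamma\in\Gamma$ and $g\in\Gamma'$ that take the values $tu_{l,m}$ and $t'v_{l,m}$ on each array. Then $\langle\gamma,x(a)\rangle=tu[a]$ and $\langle g,x(a)\rangle=t'v[a]$.

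The union of the cell processes has total intensity at least $\lambda J=2n$. Its normalized intensity obeys (1.1) and Assumption 2, and the density of $X$ with respect to $P_0$ is proportional to $q$. The two mixtures are within TV distance $CJn^{-4}\le Cn^{-2}$. So the two worst-case error probabilities of any test based on $n$ observations sum to at least $1-Cn^{-2}-4/n\ge1/2$. The test that rejects when $\hat\beta>b/2$ gives the risk bound. □

**Proof of Theorem 2.3.** (1) Condition on the curves. The vector $U=Z-G$ has independent, bounded, centred entries with variances in $[3/4,1]$. Hence $Z^T\Pi Z$ has mean at least $3n/8$ and variance at most $Cn$. It exceeds $n/4$ outside an event of probability $C/n$. The numerator of the estimation error is
$$G^T\Pi F+U^T\Pi F+Z^T\Pi\varepsilon .$$
Its expected absolute value is at most $n\rho\rho'+\sqrt n\,\rho+\sqrt n$.

(2) Let $\mathcal K$ be the kernel of the projection $\Pi_N$ on the given subspace, and define
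$$L(U)=P_nZU-\frac1{n(n-1)}\sum_{i\ne j}Z_i\,\mathcal K(X_i,X_j)\,U_j .$$
The estimator $L(Y)/L(Z)$ has error $L(F+\varepsilon)/L(Z)$. We have
$$EL(Z)=1-E(\Pi_NG)^2\ge3/4,\qquad|EL(F+\varepsilon)|=|E\{(G-\Pi_NG)(F-\Pi_NF)\}|\le\rho\rho' .$$
Since $\Pi_N$ is a contraction and $E\mathcal K(X_1,X_2)^2=N$, the Hoeffding decomposition bounds both variances by $C(1/n+N/n^2)$. Chebyshev's inequality for the denominator completes the proof. □

**Proof of Corollary 2.1.** Here $S_n=n^{\max(1/2-e,0)+o(1)}$. Theorem 2.1 gives the rate of $\mathcal R_n$ and the upper bound for $\mathcal R_n(\mathbb B^*)$. Linearly independent curves are $1/2$-shattered by $\mathbb B^*$. Apply Theorem 2.2 with $t=\min(s_N/2,n^{-\zeta})$ and $t'=1/2$, let $\zeta\to0$, and combine with the parametric lower bound.

Now let $\Gamma$ be the dual unit ball and $p=p(\mathbb B)$. Every type $p'$ of $\mathbb B$ gives $s_k\le Ck^{1/p'-1}$. Conversely, by the theorem of Maurey and Pisier (1976), for every $k$ there are $x_1,\dots,x_k\in\mathbb B$ with
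$$\tfrac12\|y\|_p\le\Big\|\sum_iy_ix_i\Big\|\le\|y\|_p\qquad\text{for all }y\in\mathbb R^k .$$
By the Hahn–Banach theorem these curves are $\tfrac12k^{1/p-1}$-shattered. Hence $s_k=k^{1/p-1+o(1)}$. □

**Proof of Theorem 3.1.** (1) We have $E(VZ^T)=I$ and $\|E(V_lX)\|_\Gamma=0$. As in (A.1), $E\|P_nV_lX\|_\Gamma\le2\kappa T_n/\sqrt n$. By the Hoeffding and bounded difference inequalities, the sample values of $V_l$ satisfy (3.1) for all $l$, outside an event of probability at most $3d^2(2dn)^{-8}$. Given the design, $\max_l|P_nw_l\varepsilon|\le\mu$ outside an event of probability at most $2d(2dn)^{-8}$. These probabilities sum to less than $1/n$.

On the remaining event $\beta$ is feasible. For $h=\tilde\beta-\beta$, minimality of $\|\tilde\beta\|_1$ gives $\|h\|_1\le2|\mathcal S|\,\|h\|_\infty$. The constraints then give
$$\|h\|_\infty\le4r+\mu\|h\|_1\le4r+\|h\|_\infty/2 .$$
So $\|h\|_\infty\le8r$, and the selection claim follows.

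(2) Use the designs of Theorem 2.2 with $\Gamma'=\mathbb B^*$, $\eta=1$, $t'=1/2$ and $t=\min(s_N/2,n^{-\zeta})$, appending independent signs for the other covariates. In these designs the first coordinate of $H$ is $Z_1-\langle g,X\rangle$. It is bounded by $3/2$ and has variance at least $3/4$, so Assumption 3 holds. Any selector provides a test of $\beta_1=0$ against $\beta_1=ctt'$, and Theorem 2.2 applies. □
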